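# A VERIFICATION SCHEME FOR THE DISTANCE TO UNCONTROLLABILITY AT THE ARITHMETIC COST OF MATRIX MULTIPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trisection for the distance to uncontrollability of a system of order $n$ rests on a test that compares the distance with two thresholds. Gu, Mengi, Overton, Xia, and Zhu perform this test in $O(n^4)$ operations on average and $O(n^5)$ in the worst case. We give a deterministic test that takes $O(n^\omega)$ operations for every system with at most $n$ inputs and any two distinct thresholds, however close. Here $\omega\in(2,3]$ is any exponent achieved by matrix multiplication. Among deterministic tests that use arithmetic operations and comparisons, at a cost bounded independently of the thresholds, the exponent of matrix multiplication is optimal. For a system of norm at most one, the distance is obtained to within $\epsilon$ in $O(n^\omega\log(1/\epsilon))$ operations. A second method needs $O(n^{3+\gamma}\log\log(1/\epsilon))$ operations for any fixed $\gamma>0$. All counts refer to exact arithmetic. We make no claim about rounding errors or bit complexity.

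**Key words.** distance to uncontrollability, trisection, arithmetic complexity, matrix multiplication, Hankel matrix, elimination

**AMS subject classifications.** 65F15, 93B05, 68W30, 68Q25

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$, with $m\le n$ throughout. The system

$$\dot x=Ax+Bu \tag{1.1}$$

is controllable exactly when $[A-\lambda I\;\;B]$ has rank $n$ for every complex $\lambda$. Paige [23] proposed to quantify this property by the 2-norm $\tau=\tau(A,B)$ of the smallest complex perturbation of $[A\;\;B]$ that destroys it. Eising [10] proved that

$$\tau=\min_{\lambda\in\mathbb C}\sigma_n([A-\lambda I\;\;B]), \tag{1.2}$$

where $\sigma_n$ is the smallest singular value. The minimization is nonconvex, so a lower bound on $\tau$ requires a global argument.

Gu [12] supplied one in the form of a *verification scheme*, or test. Given $\delta_1>\delta_2\ge0$, it returns a true inequality from among

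$$\tau\le\delta_1,\qquad\tau>\delta_2. \tag{1.3}$$

His test costs $O(n^6)$ operations, and Burke, Lewis, and Overton [6] used it to compute $\tau$ by trisection. Gu, Mengi, Overton, Xia, and Zhu [13] lowered the cost to $O(n^5)$, assuming that each closest eigenvalue computation takes a bounded number of Sylvester solves. Under a further assumption on the distribution of eigenvalues, their average cost is $O(n^4)$. Later approaches include Ebihara's semidefinite relaxations [9] and Mitchell's certificates [18]. The latter cost $O(kn^3)$, where $k$ is an input-dependent number of function evaluations. See [21] for a recent survey.

We show that (1.3) can be verified deterministically in $O(n^\omega)$ exact arithmetic operations (Theorem 3.6). The bound involves no genericity assumption, no logarithmic factor, and no dependence on the thresholds or on the conditioning of the data. With classical matrix multiplication it is $O(n^3)$, the order of a single Sylvester solve in [13]. One may also take $\omega=2.372$ [2], and the preprint [22] allows any $\omega>9/4$. We prove a matching lower bound on the exponent for deterministic tests whose cost is bounded independently of the thresholds (Theorem 5.1). We also show that, at the price of a nearly cubic dependence on $n$, the factor $\log(1/\epsilon)$ of trisection can be replaced by $\log\log(1/\epsilon)$ (Theorem 4.1).

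In place of an eigenvalue problem of order $2n^2$, we solve a polynomial system with $O(n^2)$ solutions. Several of the ideas come from computer algebra.

- The deformation in section 2.3 is a standard device of real algebraic geometry [4].
- Lemma 3.1 is Villard's recent compression of block Krylov sequences [29], which builds on [15]. We adapt it to higher degree and to a second parameter.
- Lemma 3.3 applies the same principle in several variables. Moments are kept exact, and linear systems are solved by power series around a known instance, following Strassen [26].
- The reduction of power sums to a problem in many variables is due to Kedlaya and Umans [16]. It underlies the almost linear elimination algorithms over finite fields in [14, 28]. Algorithms for generic inputs over other fields, with larger exponents, appear in [20, 27].

We prove the elimination lemmas in the form we need, over the reals and without genericity, and claim no priority for them. Our contribution is the set of results on $\tau$.

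Section 2 reduces the problem to a polynomial system. Section 3 develops the new verification scheme. Section 4 treats high accuracy, and section 5 gives the lower bound.

## 2. Trisection and the level polynomial.

**2.1. Operation counts and trisection.** An operation is an addition, subtraction, multiplication, division, or comparison of real numbers. Complex numbers are pairs of reals. Unlike [13], we do not treat eigenvalue computation as a primitive. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The notation $\tilde O$ hides polylogarithmic factors in dimensions and degrees only. For a polynomial $f$, $\|f\|_1$ is the sum of the moduli of its coefficients.

The following tasks take $\tilde O(N)$ operations on dense input of size $N$:

- multiplying polynomials in a fixed number of variables, over any coefficient ring, counting operations in that ring [7];
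- univariate multipoint evaluation, gcds, and discriminants [11];
- solving a transposed Vandermonde system, and recovering a monic polynomial from the power sums of its roots [24];
- counting the real roots of a real polynomial [17].

Integer powers are formed by repeated squaring.

Trisection [6] maintains an interval $[l,u]$ containing $\tau$. It applies the test at the two points that divide the interval into thirds, and either answer removes one third.

It is convenient to square the thresholds. Given $t\ge0$ and $0<\eta\le1$, we shall return a true inequality from among

$$\tau^2\le t+\eta,\qquad\tau^2>t. \tag{2.1}$$

The choice $t=\delta_2^2$, $\eta=\min(1,\delta_1^2-\delta_2^2)$ gives (1.3).

Let $\rho_0\ge\|[A\;\;B]\|$ be a known bound, such as the sum of the absolute values of the real and imaginary parts of all entries. Since $\tau\le\rho_0$, replacing $(A,B)$ by $(A\oplus0,\,B\oplus\rho_0I)$ leaves $\tau$ unchanged. In sections 2–4 we may therefore assume that $n\ge2$ is a power of two.

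**2.2. The level polynomial.** For $\lambda=x+iy$, set

$$G(x,y)=(A-\lambda I)(A-\lambda I)^*+BB^*=(x^2+y^2)I+xG_1+yG_2+G_0,$$

where $G_1=-(A+A^*)$, $G_2=i(A-A^*)$, and $G_0=AA^*+BB^*$. By (1.2), $\tau^2$ is the minimum over $\mathbb R^2$ of the smallest eigenvalue of $G$. The *level polynomial*

$$P(t,x,y)=\det(G(x,y)-tI)$$

has real coefficients and total degree at most $2n$. We use two of its properties:

$$\tau^2>t+\eta\ \Longrightarrow\ P(t,x,y)>\eta^n\ \text{ for all real }x,y, \tag{2.2}$$

$$\tau^2\le t\ \Longrightarrow\ P(t,x,y)=0\ \text{ for some real }x,y\text{ with }|x+iy|\le\rho_0+\sqrt t. \tag{2.3}$$

In the first case all eigenvalues of $G-tI$ exceed $\eta$. In the second, the smallest eigenvalue of $G$ takes the value $t$ by continuity, and the bound follows from $\sigma_n([A-\lambda I\;\;B])\ge|\lambda|-\|A\|$.

**2.3. Deformation to a reduced system.** Let $r\in\{2,3\}$, $u=(u_1,\dots,u_r)$, and $K=4n+1$. Put $K_1=K+1$ and $K_i=K$ for $i\ge2$. A *reduced system* is one of the form

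$$f_i(u)=u_i^{K_i}-Q_i(u)=0,\qquad i=1,\dots,r, \tag{2.4}$$

where the $Q_i$ are real polynomials of total degree at most $K/2$.

The leading monomials $u_i^{K_i}$ are pairwise coprime, so the $f_i$ form a Gröbner basis for a graded order. The algebra $\mathcal A=\mathbb R[u]/(f_1,\dots,f_r)$ thus has the basis $\{u^\alpha:\alpha_i<K_i\}$, and its dimension is $N=\prod K_i=\Theta(n^r)$. Let $\chi_v$ be the characteristic polynomial of multiplication by $v$ on $\mathcal A$. Its roots are the values of $v$ at the complex solutions of (2.4) [4].

Every coordinate of a solution has modulus at most

$$R=1+\max_i\|Q_i\|_1. \tag{2.5}$$

Indeed, if $u_i$ is the largest coordinate and $|u_i|\ge1$, then $|u_i|^{K_i}\le\|Q_i\|_1|u_i|^{K/2}$.

LEMMA 2.1. *Let $0<h\le1$, $\rho\ge1$, and $\beta=h/(8\rho^{K+1})$. Let $p,\hat p\in\mathbb R[u]$ have total degree at most $2n$, with $\|\hat p-p\|_1\le\beta$. Define*

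$$\Phi=\hat p-h+\beta\Big(1+\sum_{i=1}^ru_i^{K+1}\Big),\qquad Z=\{u\in\mathbb R^r:\Phi(u)\le0\},$$

$$f_1=\frac1\beta\Big(\Phi-\frac1{K+1}\sum_{i\ge2}u_i\,\partial_i\Phi\Big),\qquad f_i=\frac{\partial_i\Phi}{\beta(K+1)}\quad(i\ge2). \tag{2.6}$$

*Then $Z$ is compact and*

$$\{u:p(u)=0,\ \|u\|_\infty\le\rho\}\subseteq Z\subseteq\{u:p(u)\le h\}. \tag{2.7}$$

*The polynomials* (2.6) *form a reduced system. Its real solutions lie in $Z$, and every point of $Z$ with least first coordinate is a solution.*

*Proof.* Write $\Omega=1+\sum u_i^{K+1}$. Since $K+1$ is even and exceeds $2n$, $\Phi$ tends to infinity with $\|u\|$, and $|\hat p-p|\le\beta\Omega$ on $\mathbb R^r$. Hence $Z$ is compact and

$$p-h\le\Phi\le p-h+2\beta\Omega.$$

For $\|u\|_\infty\le\rho$ we have $2\beta\Omega\le h$, which proves (2.7).

The terms $u_i^{K+1}$ with $i\ge2$ cancel in $f_1$. So (2.6) has the form (2.4) with $\deg Q_i\le2n$, and it is equivalent to $\Phi=\partial_2\Phi=\dots=\partial_r\Phi=0$.

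Let $u$ minimize $u_1$ on $Z$. If $\Phi(u)<0$, we could decrease $u_1$ within $Z$. If $\partial_i\Phi(u)\ne0$ for some $i\ge2$, a small change of $u_i$ would make $\Phi$ negative, and we could again decrease $u_1$. Thus $u$ solves the system. ∎

## 3. Fast verification scheme.

Two tasks remain: computing $\hat p$, and deciding whether a reduced system has a real solution. For $r=2$, the first will cost $O(n^\omega)$ operations and the second $O(n^{2+\gamma})$ for any fixed $\gamma>0$.

**3.1. Computing the level polynomial.** Let $\nu=2n$. Let $M$ be the cyclic shift of order $\nu$, so that $Me_j=e_{j+1}$ with indices modulo $\nu$.

LEMMA 3.1 (after Villard [29]). *Let $L(z,t)$ be a $\nu\times\nu$ complex polynomial matrix of degree at most $3$ in each variable, with $L(0,t)=M$. Then $\det(\lambda I-L)$ can be computed in $\tilde O(\nu^3)$ operations. If $L$ does not depend on $t$, then $O(\nu^\omega)$ operations suffice.*

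*Proof.* We proceed through levels $d=1,2,4,\dots,\nu$. At level $d$, let $X$ have the $s=\nu/d$ columns $e_0,e_d,e_{2d},\dots$, and put $H_j=X^TL^jX$. We enter the level knowing $H_0,\dots,H_{2d-1}$. For $d=1$ these are $I$ and $L$.

The block Hankel matrix $\mathcal H=[H_{i+j}]_{0\le i,j<d}$ factors as $\mathcal O\mathcal C$, where $\mathcal O$ has block rows $X^TL^i$ and $\mathcal C$ has block columns $L^jX$. At $z=0$ both factors are permutation matrices. They are therefore invertible over $\mathbb C[z,t]/(z^{12d},t^{12d})$. Over this ring, solve

$$H_{i+d}+\sum_{j<d}H_{i+j}D_j=0,\qquad0\le i<d, \tag{3.1}$$

for $s\times s$ matrices $D_j$. Since $\mathcal O$ is invertible, $L^dX+\sum_jL^jXD_j=0$. Hence (3.1) holds for all $i\ge0$.

It follows that

$$\Big(\sum_{j\ge0}H_j\lambda^j\Big)\Big(I+\sum_{j<d}D_j\lambda^{d-j}\Big)$$

is a polynomial of degree less than $d$ in $\lambda$, which we can form from $H_0,\dots,H_{d-1}$. Power series division then gives $H_j$ for $j<4d$. These matrices have degree at most $3j<12d$ in each variable, so the truncation loses nothing. Keeping every other row and column gives the data for level $2d$.

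At level $\nu$ the $D_j$ are scalars, and $\mathcal C$ transforms $L$ into the companion matrix of $\lambda^\nu+\sum D_j\lambda^j$. This is the required determinant, because its degrees in $z$ and $t$ are at most $3\nu<12\nu$.

To solve (3.1) modulo a power of $z$, solve recursively to half the precision, form the residual, and solve recursively for the correction. Modulo $z$ the matrix $\mathcal H$ is a permutation. A product with $\mathcal H$ is part of a product of polynomials in $\lambda,z,t$ with $s\times s$ coefficients. At each of the $O(\log2d)$ recursion depths, these polynomials have $O(d^3)$ coefficients in total. The series division, done by Newton iteration, involves products of the same size.

Level $d$ therefore costs $O(s^\omega d^3\log^c2d)$ for a constant $c$, and the total is $\tilde O(\nu^3)$. Without $t$, the factor $d^3$ becomes $d^2$. The total is then

$$O\Big(\nu^\omega\sum_{d=1,2,4,\dots}d^{2-\omega}\log^c2d\Big)=O(\nu^\omega).\qquad∎$$

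Our matrices do not specialize to $M$ at any finite point. A small perturbation of higher degree places $M$ at infinity.

LEMMA 3.2. *Let $0<\beta\le1$. For given real $t$, a real polynomial $\hat p(x,y)$ of total degree at most $2n$ with $\|\hat p-P(t,\cdot,\cdot)\|_1\le\beta$ can be computed in $O(n^\omega)$ operations. Such an approximation to the trivariate polynomial $P$ can be computed in $\tilde O(n^3)$ operations.*

*Proof.* We have $P=\det(yI-C)$, where

$$C(x,t)=\begin{pmatrix}0&I\\ (t-x^2)I-xG_1-G_0&-G_2\end{pmatrix}.$$

Here $t$ is a number in the first case and a variable in the second. Let $W$ be the sum of the absolute values of the real and imaginary parts of all coefficients of all entries of $yI-C$. Set

$$\theta=\frac{\beta}{\nu(W+1)^\nu},\qquad P_\theta=\det(yI-C-\theta x^3M).$$

The norm $\|\cdot\|_1$ of a determinant is at most the product of the row sums of the norms of its entries. By multilinearity in the rows,

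$$\|P_\theta-P\|_1\le(W+\theta)^\nu-W^\nu\le\beta.$$

The matrix $L(z,t)=M+\theta^{-1}z^3C(1/z,t)$ satisfies the hypotheses of Lemma 3.1. If $\det(\lambda I-L)=\sum_jc_j(z,t)\lambda^j$, then

$$P_\theta=\sum_jc_j(1/x,t)\,(\theta x^3)^{\nu-j}y^j.$$

So $P_\theta$ is obtained by scaling and reindexing coefficients. Finally, take real parts and discard the monomials of total degree above $2n$. Neither step increases the error. ∎

**3.2. Moments of a point set.** The next lemma allows us to avoid linear algebra of order $N$. Write $[e]=\{0,\dots,e-1\}$.

LEMMA 3.3. *Fix $k\ge1$, and let $q$ be a power of two. Given at most $q^k$ points $a_g\in\mathbb R^k$ with real weights $w_g$, all the moments*

$$\sum_gw_ga_g^\alpha,\qquad\alpha\in[q]^k,$$

*can be computed in $\tilde O(q^{k+3})$ operations.*

*Proof.* After adding points of weight zero, we may index the points by $g\in[q]^k$. Join the data to the grid by setting

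$$\hat a_g=g+z(a_g-g),\qquad\hat w_g=1+z(w_g-1).$$

For $\alpha\in[q]^k$, the sum $\sum\hat w_g\hat a_g^\alpha$ is a polynomial in $z$ of degree less than $D=kq+1$. It suffices to compute it in $S=\mathbb R[z]/(z^D)$ and then evaluate at $z=1$.

For a dyadic subcube $\Gamma\subseteq[q]^k$ of side $e$, define

$$\ell_\Gamma(F)=\sum_{g\in\Gamma}\hat w_gF(\hat a_g),\qquad F\in S[X_1,\dots,X_k].$$

The *table* of $\Gamma$ consists of the values $\ell_\Gamma(X^\alpha)$ for $\alpha\in[3e]^k$. For $e=1$ it is computed directly. We show how to extend a table to all $\alpha\in[6e]^k$. Adding the extended tables of the $2^k$ children of a cube then gives the table of that cube.

*Interpolation from the table.* Let $V=[\hat a_g^\alpha]$, with $g\in\Gamma$ and $\alpha\in[e]^k$. Modulo $z$, this is a Kronecker product of nonsingular Vandermonde matrices, so $V$ is invertible over $S$. Thus every $F$ agrees at the points $\hat a_g$, $g\in\Gamma$, with a unique polynomial $\bar F$ whose exponents lie in $[e]^k$. The coefficient vector $c$ of $\bar F$ satisfies

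$$Hc=b,\qquad H=[\ell_\Gamma(X^{\alpha+\alpha'})]_{\alpha,\alpha'\in[e]^k},\qquad b=[\ell_\Gamma(X^\alpha F)]_{\alpha\in[e]^k}. \tag{3.2}$$

Suppose that $F$ has degree at most $2e$ in each variable. Then $b$ is obtained from the table by one polynomial multiplication, and so is any product of $H$ with a vector. Each costs $\tilde O(e^kD)$ operations.

Since $H=V^T\operatorname{diag}(\hat w_g)V$, its reduction $H_0$ modulo $z$ is a Kronecker product of $k$ nonsingular $e\times e$ matrices. Invert these factors in $O(e^3)$ operations. Then $H_0^{-1}$ can be applied to a vector over $S$ in $O(e^{k+1}D)$ operations. The iteration

$$c\leftarrow c+H_0^{-1}(b-Hc)$$

multiplies the error by $I-H_0^{-1}H$, which is divisible by $z$. It therefore solves (3.2) exactly in $D$ steps. Hence $\bar F$ costs $\tilde O(e^kq^3)$ operations.

*Extension of the table.* For $\mu\in[6]^k$, let $F_\mu$ be the interpolant of $X^{e\mu}$. We have $F_0=1$. Raising $\mu_j$ by one replaces $F_\mu$ with the interpolant of $X_j^eF_\mu$, a polynomial of degree less than $2e$ in each variable. So all the $F_\mu$ are found by fewer than $6^k$ solves of (3.2). Moreover,

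$$\ell_\Gamma(X^{e\mu+\alpha})=\ell_\Gamma(X^\alpha F_\mu),\qquad\alpha\in[e]^k.$$

These are the entries of $H$ times the coefficient vector of $F_\mu$, and they fill the extended table.

There are $(q/e)^k$ cubes of side $e$, and $e$ takes $O(\log 2q)$ values. The total cost is $\tilde O(q^{k+3})$. ∎

**3.3. Real solutions of a reduced system.** We recover $\chi_v$ from traces. Let $\operatorname{Tr}F$ be the trace of multiplication by $F$ on $\mathcal A$, and let $J=\det[\partial_jf_i]$. For polynomials $f_i=u_i^{K_i}-Q_i$ with $\deg Q_i<K_i$, the logarithmic residue formula [1, 8] states that $\operatorname{Tr}F$ is the coefficient of $(u_1\cdots u_r)^{-1}$ in

$$F\,J\prod_{i=1}^r\ \sum_{j_i\ge0}\frac{Q_i^{j_i}}{u_i^{K_i(j_i+1)}}. \tag{3.3}$$

LEMMA 3.4. *Fix $\gamma>0$. For any reduced system and any real linear form $v$, the polynomial $\chi_v$ can be computed in $O(N^{1+\gamma})$ operations.*

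*Proof.* A product in $\mathcal A$ costs $\tilde O(N)$ operations. To see this, multiply the two representatives. Assign each monomial outside the basis to some $u_i^{K_i}$ dividing it, and replace that factor by $Q_i$. This round takes $r$ polynomial multiplications. It lowers the largest degree of a monomial outside the basis by at least $K/2$, so $O(1)$ rounds suffice.

Fix an integer $k>6/\gamma$. Let $q$ be the least power of two with $q^k>N$, and put $E=kqK$. By repeated squaring, compute the representatives $v_i$ of $v^{q^i}$ for $0\le i<k$. If $j=\sum\alpha_iq^i$ with $\alpha\in[q]^k$, then $v^j$ equals $\prod v_i^{\alpha_i}$ in $\mathcal A$. As a polynomial, this product has degree less than $E$ in each variable.

Next compute $\operatorname{Tr}u^\mu$ for all $\mu\in[E]^r$. With $F=u^\mu$, the term of (3.3) indexed by $(j_1,\dots,j_r)$ has total degree at most

$$rE-r-\frac K2\sum_ij_i.$$

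Only indices $j_i\le2rkq$ can contribute to degree $-r$. Thus all these traces are coefficients of a single Laurent polynomial, namely $J$ times the product of the truncated sums. Its exponents are $O(E)$ in absolute value, and Horner's rule forms it in $\tilde O(qE^r)$ operations.

Solving transposed Vandermonde systems along each axis now gives weights $w_g$, for $g\in\{1,\dots,E\}^r$, such that

$$\operatorname{Tr}F=\sum_gw_gF(g)$$

whenever $F$ has degree less than $E$ in each variable. Evaluate $a_g=(v_0(g),\dots,v_{k-1}(g))$ on the same grid. Both steps cost $\tilde O(E^r)$, and

$$\operatorname{Tr}v^j=\sum_gw_ga_g^\alpha.$$

There are $E^r=O(q^{k+r})$ points. Split them into $O(q^r)$ groups of at most $q^k$ points, apply Lemma 3.3 to each group, and add the results. This yields $\operatorname{Tr}v^j$ for all $j\le N$ in

$$\tilde O(q^{k+r+3})=\tilde O(N^{1+6/k})=O(N^{1+\gamma})$$

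operations. These traces are the power sums of the roots of $\chi_v$, from which $\chi_v$ follows in $\tilde O(N)$ operations. ∎

A real root of $\chi_v$ could come from a conjugate pair of nonreal solutions. We exclude this by the choice of $v$.

LEMMA 3.5. *Fix $\gamma>0$. Whether a reduced system in two variables has a real solution can be decided in $O(N^{1+\gamma})$ operations.*

*Proof.* Compute $\chi_{u_1}$, its monic squarefree part, and the modulus $\Delta>0$ of the discriminant of that part. Thus $\Delta=\prod_{i\ne j}|\xi_i-\xi_j|$, where the $\xi_i$ are the distinct first coordinates of the solutions and an empty product is $1$. There are at most $N^2$ factors, each at most $2R$ by (2.5). Hence each factor is at least $\Delta/(2R)^{N^2-1}$. Put

$$\kappa=\Delta/(2R)^{N^2+1},\qquad v=u_1+\kappa u_2.$$

If two solutions have different first coordinates, that difference exceeds $2R\kappa$ in modulus, so $v$ separates them. Distinct solutions with the same first coordinate are separated because $\kappa>0$. Thus $v$ is injective on the solutions.

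The conjugate of a solution $u$ is also a solution. If $v(u)$ is real, then $v(\bar u)=v(u)$, and so $u$ is real. The system therefore has a real solution exactly when $\chi_v$ has a real root. Compute $\chi_v$ by Lemma 3.4 and count its real roots. ∎

**3.4. The test.** Algorithm 1 combines these steps.

---

**Algorithm 1** Fast verification

**Call:** `Verify`$(A,B,t,\eta)$.
**Input:** $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$ with $m\le n$, $t\ge0$, and $0<\eta\le1$.
**Output:** A true inequality from (2.1).

1. Set $h\leftarrow\eta^n$, $\rho\leftarrow\rho_0+1+t$, and $\beta\leftarrow h/(8\rho^{K+1})$.
2. Approximate $p=P(t,\cdot,\cdot)$ by $\hat p$ to within $\beta$, using Lemma 3.2.
3. Form the system (2.6) with $(u_1,u_2)=(x,y)$, and apply Lemma 3.5.
4. **if** there is a real solution **then** return $\tau^2\le t+\eta$ **else** return $\tau^2>t$.

---

THEOREM 3.6 (worst case for Algorithm 1). *In exact arithmetic, Algorithm 1 is correct for every input and takes $O(n^\omega)$ operations. Thus (1.3) can be verified deterministically in $O(n^\omega)$ operations, with a constant independent of $A$, $B$, $\delta_1$, and $\delta_2$.*

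*Proof.* A real solution lies in $Z$, so $p\le\eta^n$ there by (2.7). Then (2.2) gives $\tau^2\le t+\eta$.

If $\tau^2\le t$, then (2.3) and (2.7) show that $Z$ is nonempty, since $\rho_0+\sqrt t\le\rho$. By Lemma 2.1 there is then a real solution. So the absence of a real solution implies $\tau^2>t$.

Forming $G_0$ and carrying out step 2 cost $O(n^\omega)$. Step 1 and the formation of (2.6) cost $O(n^2)$. Since $N=O(n^2)$, Lemma 3.5 with $\gamma=(\omega-2)/2$ also costs $O(n^\omega)$. ∎

COROLLARY 3.7. *The following bounds hold in exact arithmetic, for $0<\epsilon\le1/2$.*

(a) *If $\|[A\;\;B]\|\le1$, an interval of length at most $\epsilon$ containing $\tau$ can be found in $O(n^\omega\log(1/\epsilon))$ operations.*

(b) *If also $\tau>0$, relative accuracy $\epsilon$ can be reached in $O\big(n^\omega(\log(1/\epsilon)+\log\log(4/\tau))\big)$ operations.*

(c) *Suppose that $\delta\ge0$ and the real and imaginary parts of the entries of $A,B$ are fractions with a common denominator. If the numerators and denominator have at most $b$ bits, with $b$ given, then $\tau\le\delta$ can be decided exactly in $O(n^\omega+\log b)$ operations.*

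*Proof.* For (a), apply trisection to $[0,1]$.

For (b), let test $j$ use $\delta_1=2^{-j}$ and $\delta_2=2^{-j-1}$. We regard test $0$ as returning the known upper bound. Try $j=1,2,4,\dots$ until a lower bound is returned, which must happen once $2^{-j}<\tau$. Binary search then finds $j$ such that test $j$ returns an upper bound and test $j+1$ a lower bound. So $2^{-j-2}<\tau\le2^{-j}$. This takes $O(\log\log(4/\tau))$ tests, and each threshold costs $O(1)$ multiplications using stored squares. Finish by trisection.

For (c), note that $\tau^2$ is the least element of $\{t:\exists\,x,y\in\mathbb R,\ P(t,x,y)=0\}$. Quantifier elimination in a fixed number of variables [4, Chapter 14] describes this set by integer polynomials of degree $n^{O(1)}$ with coefficients of $bn^{O(1)}$ bits. Being a boundary point, $\tau^2$ is a root of a nonzero one of them. Shift that polynomial by $\delta^2$ and apply Cauchy's lower bound for nonzero roots. For an absolute integer constant $c$, either $\tau=\delta$ or $|\tau^2-\delta^2|>2^{-bn^c}$. Now run Algorithm 1 with $t=\delta^2$ and $\eta=2^{-bn^c}$. Forming $\eta$ takes $O(\log b+\log n)$ operations. ∎

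## 4. High accuracy without trisection.

Trisection gains a bounded number of digits per test. If $t$ is treated as a third unknown, we can instead compute $O(n^3)$ candidates for $\tau^2$ and choose among them with $O(\log n)$ tests.

We use the following result of Neff and Reif [19]; see also Pan [25]. Let a monic polynomial of degree $N$ have all its roots in the disk of radius $R\ge1$ about the origin, and let $0<\eta\le1/16$. Then all the roots can be approximated to within $\eta$ in $\tilde O(N)\log\log(R/\eta)$ operations. No separation of the roots is required.

---

**Algorithm 2** Search among critical levels

**Call:** `Critical_Levels`$(A,B,\epsilon)$.
**Input:** $(A,B)$ with $m\le n$ and $\|[A\;\;B]\|\le1$, and $0<\epsilon\le1/16$.
**Output:** An interval of length $\epsilon^2/4$ containing $\tau^2$.

1. Set $\eta\leftarrow\epsilon^2/28$, $h\leftarrow\eta^n$, $\rho\leftarrow2$, and $\beta\leftarrow h/(8\rho^{K+1})$.
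2. Approximate $P$ to within $\beta$ by Lemma 3.2, and form (2.6) with $u=(t,x,y)$.
3. Compute $\chi_t$ and approximate its roots to within $\eta$. Sort the real parts of the approximations into a list.
4. **repeat** with $c$ a median of the list:
   - **if** `Verify`$(A,B,c+2\eta,\eta)$ returns $\tau^2>c+2\eta$, delete all entries $\le c$;
   - **else if** `Verify`$(A,B,c-4\eta,\eta)$ returns $\tau^2\le c-3\eta$, delete all entries $\ge c$;
   - **else** return $[c-4\eta,\,c+3\eta]$.

A call with $t<0$ is understood to return $\tau^2>t$.

---

THEOREM 4.1. *Fix $\gamma>0$. If $\|[A\;\;B]\|\le1$ and $0<\epsilon\le1/16$, an interval of length at most $\epsilon$ containing $\tau$ can be computed deterministically in $O(n^{3+\gamma}\log\log(1/\epsilon))$ exact arithmetic operations.*

*Proof.* Take $\rho_0=1$. By (2.3) and (2.7), $Z$ contains a point with first coordinate $\tau^2$. By (2.2) and (2.7), it contains no point with first coordinate below $\tau^2-\eta$. Its least first coordinate therefore lies in $[\tau^2-\eta,\tau^2]$, and Lemma 2.1 shows that this number is a root of $\chi_t$. Hence the list has an entry $\hat c$ with $|\hat c-\tau^2|\le2\eta$.

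The first deletion in step 4 occurs only when $\hat c>c$, and the second only when $\hat c<c$. So $\hat c$ is never deleted. Each deletion removes at least half the list, and the loop ends after $O(\log n)$ rounds. The last two tests certify that $c-4\eta<\tau^2\le c+3\eta$.

Replace the lower endpoint by zero if it is negative. The square roots of the endpoints differ by at most $\sqrt{7\eta}=\epsilon/2$. Approximate each to within $\epsilon/8$ with the root finder, and move it outward by $\epsilon/8$. This gives the required interval for $\tau$.

Step 2 costs $\tilde O(n^3)$. Since $N=O(n^3)$, Lemma 3.4, applied with $\gamma/3$, gives $\chi_t$ in $O(n^{3+\gamma})$ operations. In Lemma 3.2 we have $W=O(n^2)$, so $\log\|P\|_1=O(n\log n)$. Also $\log(1/\beta)=O(n\log(1/\epsilon))$. The bound (2.5) thus satisfies $\log R=O(n\log(n/\epsilon))$, and root finding costs $\tilde O(n^3)\log\log(1/\epsilon)$. Sorting and step 4 cost $O(n^3\log n)$. ∎

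## 5. A lower bound.

Let $\omega_*$ be the infimum of the exponents achieved by matrix multiplication. Let $\underline R(k)$ be the border rank of the product of two $k\times k$ matrices. It satisfies $\underline R(k)\ge k^{\omega_*}$ [5, Chapter 15].

We need a theorem of Andrews [3] on determinantal ideals, in the following special case. Let $B$ be an $n\times n$ matrix of variables. Suppose that a division-free circuit with constants in $\mathbb R(\delta)$ computes $f_0(B)+\delta f_1(B,\delta)$, where $f_1$ is a polynomial and $f_0$ is a nonzero polynomial multiple of $\det B$. Then the circuit has $\Omega(\underline R(\lfloor n/4\rfloor))$ multiplications.

THEOREM 5.1. *Suppose that a deterministic algorithm in the model of section 2.1 verifies (1.3) with at most $T(n)$ operations, for all $A,B$ with $m=n$ and all $\delta_1>\delta_2\ge0$. Then $T(n)=\Omega(n^{\omega_*})$.*

*Proof.* Take $A=0$, $B$ real, $\delta_2=0$, and $\delta_1=\delta$. Then $\tau=\sigma_n(B)$. For fixed $n$, the algorithm is a finite computation tree. Carry numerators and denominators separately, and multiply them together at each comparison. Every branch is then decided by the sign of a polynomial $f(B,\delta)$ that has a division-free circuit of size $O(T(n))$. Write each such polynomial that is not identically zero as

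$$f=\delta^j\big(f_0(B)+\delta f_1(B,\delta)\big),\qquad f_0\ne0.$$

Suppose that $\det B$ divides none of the $f_0$. The determinant is irreducible, and the real singular matrices are Zariski dense in its zero set. So there is a real singular matrix $B_0$ at which no $f_0$ vanishes. Choose a nonsingular $B_1$ so close to $B_0$ that every $f_0$ has the same sign at both.

For all sufficiently small $\delta\in(0,\sigma_n(B_1))$, the two inputs follow the same path and receive the same answer. But only $\tau\le\delta$ is true for $B_0$, and only $\tau>0$ is true for $B_1$. This is a contradiction.

Hence some $f_0$ is a multiple of $\det B$. Andrews's theorem, applied to $\delta^{-j}f$, gives the bound. ∎

Theorems 3.6 and 5.1 together show that the verification problem (1.3), with cost bounded uniformly in the thresholds, has deterministic arithmetic exponent exactly $\omega_*$.

## 6. Concluding remarks.

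**6.1. Finite precision.** Our bounds are operation counts in exact arithmetic. The parameters $\beta$, $\theta$, and $\kappa$ are cheap to form but extremely small, and the constant in Lemma 3.3 grows exponentially with $k$. We have not implemented the algorithms, and we do not propose them as floating point replacements for the methods of [13, 18].

**6.2. Dependence on the tolerance.** Corollary 3.7 has the better dependence on $n$, and Theorem 4.1 has the better dependence on $\epsilon$. We do not know whether $\tilde O(n^\omega)\log\log(1/\epsilon)$ operations suffice. Theorem 5.1 does not exclude faster methods at a fixed coarse tolerance, since its proof lets the gap between the thresholds tend to zero.
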